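# THE LEAST DUALITY GAP: HOW LARGE THE GENERATOR OF A GAN MUST BE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The duality gap has been proposed as both a metric and a loss for Generative Adversarial Networks (GANs). We determine how small it can be made on worst-case data. The players are ReLU networks with spectral norms and bias norms at most 2. Their depths are at least a large constant times the logarithm of the total size. Their widths are at least that constant times the sum of this logarithm and the data dimension $d$. For data in $[0,1]^d$, a $[0,1]$-valued discriminator with linear loss, and a generator at least as deep as the discriminator, the least gap attainable from $n$ samples is, up to absolute constants,

$$\min\Big\{1,\ \frac{\sqrt d\,W_fH_f^{3/2}}{W_gH_g}+\frac{W_fH_f}{\sqrt n}\Big\}.$$

Here $W$ is width, $H$ is depth, and $f,g$ denote the discriminator and the generator. For the original logarithmic loss, the answer is the square of this quantity. We also treat shallower generators and quantized data. For Lipschitz discriminators and Hölder densities bounded below, in fixed dimension $d\ge3$, we find the least gap up to a polylogarithmic factor.

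## 1 INTRODUCTION

A GAN (Goodfellow et al., 2014) fits a data distribution $p$ through a game between a generator $g\in\mathcal G$ and a discriminator $f\in\mathcal F$. Let $p_g$ be the law of $g(z)$ for standard Gaussian $z$. The payoff and its duality gap are

$$V(f,g)=E_p\,\phi(f)+E_{p_g}\phi(1-f),\qquad DG(f,g)=\sup_{f'\in\mathcal F}V(f',g)-\inf_{g'\in\mathcal G}V(f,g').\tag{1}$$

The paper *DG-GAN: The GAN with the Duality Gap* proposes to train by minimizing this gap. It shows that the gap dominates the $\mathcal F$-distance when the generator can produce every distribution. It also proves a generalization bound, intended to guide the choice of architecture and sample size. The resulting guarantee assumes that the empirical gap has already been made small.

This leaves open whether two given finite networks admit a small gap at all, which is the question of whether an approximate pure equilibrium exists. Arora et al. (2017) obtained one by making the generator quadratically larger, and left the improvement of that bound open. We give matching upper and lower bounds. For norm-bounded ReLU networks satisfying the size condition in Assumption 3.1, our contributions are:

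- We determine the least worst-case duality gap up to absolute constants, for the linear and logarithmic losses. The formula is joint in both widths, both depths, the dimension, the data resolution and the sample size. For quantized data, the grid must have at least a fixed power of the total network size many points.
- For the Wasserstein game in fixed dimension $d\ge3$, with arbitrary data or Hölder densities bounded below, we determine the least gap up to a polylogarithmic factor. Its exponent in the generator's capacity increases by $1/2$ once that capacity passes the discriminator's.
- For the linear loss with $[0,1]$-valued discriminators, we show that minimizing the empirical duality gap is minimax optimal.

Section 2 discusses earlier work, and Section 3 defines the least duality gap. Section 4 states the bounds, and Section 5 gives procedures that attain them. The main proofs are in Appendix A.

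## 2 RELATED WORK

Grnarova et al. (2019) introduced the duality gap as a measure for GANs. Farnia & Ozdaglar (2020) gave GANs with no exact Nash equilibrium. The closest quantitative result is Theorem 4.3 of Arora et al. (2017). Starting from networks with $P$ parameters, it constructs an $\varepsilon$-approximate pure equilibrium with $\tilde O(P^2/\varepsilon^2)$ parameters. Our upper bounds use their sampling argument.

Yang et al. (2022) showed that a generator of width $W$ and depth $H$ can store order $W^2H/d$ points. Combined with sampling, this already gives a bound linear in $P$ when the generator's norms are unrestricted. They also obtained Wasserstein error $O((W^2H)^{-1/d})$. We improve the dependence on depth, work under norm constraints, and prove that the resulting bounds are necessary against a discriminator of any admissible size. With all Lipschitz functions as discriminators, the optimal statistical rates are known (Liang, 2021; Niles-Weed & Berthet, 2022).

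In circuit complexity, Trevisan et al. (2009) showed that a simulator cannot in general be much simpler than the tests it fools. Under cryptographic assumptions, small generators do fool much larger discriminators on particular targets (Chen et al., 2022). Our lower bounds concern the worst target.

Several tools are borrowed. The distinguisher that combines four-wise independent signs with one advice bit per block is due to De et al. (2010). Storing many bits in one weight is the bit-extraction method (Yarotsky, 2018; Bartlett et al., 2019; Vardi et al., 2022), which we implement with the tent map as in Telgarsky (2016). Our rescaling of neurons is related to the path normalization of Barron & Klusowski (2018). The sample-size lower bounds use the method of Assouad (1983).

## 3 THE LEAST DUALITY GAP

### 3.1 THE NETWORKS AND THE GAMES

Write $\sigma(t)=\max\{t,0\}$ and $\operatorname{cl}(t)=\min\{1,\sigma(t)\}$. Unmarked vector norms are Euclidean, and matrix norms are spectral.

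**Definition 3.1.** *(Networks) The class $\mathcal N(W,H)$ consists of the maps*

$$x\mapsto M_h\,\sigma(\cdots\sigma(M_1x+b_1)\cdots)+b_h,\qquad h\le H,$$

*with all layer dimensions at most $W$, $\|M_i\|\le2$ and $\|b_i\|\le2$. The generator class $\mathcal G$ consists of the maps $\mathbb R^{W_g}\to\mathbb R^d$ in $\mathcal N(W_g,H_g)$. The class $\mathcal A$ consists of the maps $\mathbb R^d\to\mathbb R$ in $\mathcal N(W_f,H_f)$.*

**Definition 3.2.** *(Games) Discriminators are formed from $a\in\mathcal A$ in one of three ways.*

| Game | Discriminator $f$ | $\phi(t)$ |
|---|---|---|
| linear | $\operatorname{cl}(1/2+a)$ | $t$ |
| logarithmic | $1/(1+e^{-a})$ | $\log t$ |
| Wasserstein | $1/2+a$, with $a$ 1-Lipschitz | $t$ |

Throughout, put

$$D=W_f^2H_f^2,\qquad K=W_g^2H_g^2,\qquad L=\lceil\log_2(W_fH_fW_gH_g)\rceil.$$

We call $D$ and $K$ the capacities of the two players.

**Assumption 3.1.** *For a sufficiently large constant $C_0$, we have $W_f,W_g\ge C_0(d+L)$ and $H_f,H_g\ge C_0L$.*

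**Definition 3.3.** *(Least duality gap) For a set $\mathcal P$ of distributions on $[0,1]^d$, let*

$$\Gamma_\infty(\mathcal P)=\sup_{p\in\mathcal P}\inf_{f,g}DG(f,g),\qquad \Gamma_n(\mathcal P)=\inf_{(\hat f,\hat g)}\sup_{p\in\mathcal P}E\,DG(\hat f,\hat g).$$

*The last infimum is over all possibly randomized rules that use $n$ independent samples from $p$.*

Clearly $\Gamma_n\ge\Gamma_\infty$. If the gap is at most $\varepsilon$, neither player can gain more than $\varepsilon$ by deviating. Conversely, such a pair has gap at most $2\varepsilon$. Thus $\Gamma_\infty$ measures how nearly a pure equilibrium is guaranteed to exist.

### 3.2 DUALITY GAP AS A METRIC FOR FINITE NETWORKS

The $\mathcal F$-distance is

$$d_{\mathcal F}(p,q)=\sup_{f\in\mathcal F}\{E_p\phi(f)+E_q\phi(1-f)\}-2\phi(1/2)\ge0.$$

Comparing it with the gap does not require unbounded capacity. Point masses suffice, as in Arora et al. (2017).

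**Theorem 3.1.** *Under Assumption 3.1, in each game and for each $p$ on $[0,1]^d$,*

$$DG(f,g)\ge d_{\mathcal F}(p,p_g)=DG(1/2,g).$$

*Proof.* By Lemma A.1, $\mathcal G$ contains the constant map to each $x\in[0,1]^d$. Average over $x\sim p$ and use concavity of $\phi$:

$$\inf_{g'}V(f,g')\le E_p[\phi(f)+\phi(1-f)]\le2\phi(1/2).$$

For $f\equiv1/2$, the payoff equals $2\phi(1/2)$ for every $g'$. $\square$

## 4 THE SHARP BOUNDS ON THE DUALITY GAP

For a positive integer $\tau$, let $\mathcal P_\tau$ contain all distributions on the centers of the dyadic subcubes of $[0,1]^d$ of side $2^{-\tau}$. These are data with $\tau$ bits per coordinate. Let $\mathcal P_\infty$ contain all distributions on $[0,1]^d$.

**Theorem 4.1.** *There is an absolute $C_0$ with the following property. Suppose Assumption 3.1 holds, $1\le\tau\le\infty$, and $d\tau\ge C_0L$. Put*

$$\bar\tau=\min\{\tau,H_f\},\qquad N=\frac{W_g^2H_g}{d}\Big(1+\frac{H_g}{\bar\tau}\Big).$$

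*Then for every $1\le n\le\infty$, up to absolute constant factors,*

$$\Gamma_n(\mathcal P_\tau)\asymp\min\Big\{1,\frac{D}{\min\{n,N\}}\Big\}^{\alpha},\tag{2}$$

*where $\alpha=1/2$ in the linear game and $\alpha=1$ in the logarithmic game.*

The formula in the abstract is the case $\tau=\infty$, $H_g\ge H_f$. The number $N$ counts the points that the generator can store at the resolution visible to the discriminator. A deeper discriminator both remembers more and reads more digits, which explains the exponent $3/2$.

**Remark 4.1.** Suppose the depths are equal and $\varepsilon$ is below a small constant. Under the hypotheses of the theorem, the conditions

$$W_g^2\gtrsim d\bar\tau\,W_f^2\,\varepsilon^{-1/\alpha},\qquad n\gtrsim W_f^2H_f^2\,\varepsilon^{-1/\alpha}$$

are necessary and sufficient, up to constants, for worst-case gap $\varepsilon$. In particular, two networks of the same width and depth have worst-case gap bounded below by an absolute constant, however large they are.

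**Remark 4.2.** Parameter counts alone do not decide the game. Fix $d$ and $\varepsilon$, let $\tau=\infty$, and take $W_g,H_f\asymp\log W_f$. By (2), a deep generator with $O(W_f\log^{5/2}W_f)$ parameters attains gap $\varepsilon$ against a discriminator with order $W_f^2\log W_f$ parameters.

We next turn to the Wasserstein game. Let $\mathcal H_0=\mathcal P_\infty$. For $\beta>0$, let $\mathcal H_\beta$ contain the densities $p\ge1/2$ on $[0,1]^d$ whose derivatives of order at most $j_0=\lceil\beta\rceil-1$ are bounded by 2, and whose derivatives of order $j_0$ are $(\beta-j_0)$-Hölder with constant 2.

**Theorem 4.2.** *Fix $d\ge3$ and $\beta\ge0$, and put*

$$e_{\rm gen}=K^{-(\beta+1)/d}\min\{1,\sqrt{D/K}\},\qquad e_{\rm sam}=n^{-1/2}\min\{D,n^{d/(2\beta+d)}\}^{1/2-1/d},$$

*with $e_{\rm sam}=0$ for $n=\infty$. There are constants $C_0,c,C>0$ depending only on $d,\beta$ such that, under Assumption 3.1, the Wasserstein game satisfies*

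$$c\,(e_{\rm gen}+e_{\rm sam})\le\Gamma_n(\mathcal H_\beta)\le C\big(L^{1/2+(\beta+1)/d}e_{\rm gen}+e_{\rm sam}\big)\tag{3}$$

*for every $1\le n\le\infty$.*

Both lower bounds have the same mechanism. We place independent information in each of $m$ cells, more than the generator can store. The generator must then err in a constant fraction of the cells. A discriminator with $D\ll m$ cannot store the list of errors, but it can still detect a $\sqrt{D/m}$ fraction of their total mass.

## 5 THE ALGORITHM

The upper bound in Theorem 4.1 is attained by an explicit rule.

**Algorithm 1.**

1. Keep the first $m$ samples, where $m$ is the largest power of two not exceeding $\min\{n,cN\}$ and $c$ is a small absolute constant.
2. Store them in the generator of Appendix A.4, which selects one using the signs of its latent coordinates.
3. Return this generator and $f\equiv1/2$.

Hence no training method improves on storing samples by more than a constant factor in worst-case gap. In the linear game, duality-gap minimization attains the same order.

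**Corollary 5.1.** *Consider the linear game under the hypotheses of Theorem 4.1, with $p\in\mathcal P_\tau$. Let $\widehat{DG}$ be (1) with $p$ replaced by the empirical distribution $\hat p_n$. Any rule satisfying $\widehat{DG}(\hat f,\hat g)\le\inf\widehat{DG}+\varepsilon$ has*

$$E\,DG(\hat f,\hat g)\le C\,\Gamma_n(\mathcal P_\tau)+\varepsilon.$$

*Proof.* Since $\mathcal F$ is closed under $f\mapsto1-f$, we have $|DG-\widehat{DG}|\le2d_{\mathcal F}(p,\hat p_n)$. Since $\hat p_n\in\mathcal P_\tau$, we have $\inf\widehat{DG}\le\Gamma_\infty$. Finally, $E\,d_{\mathcal F}(p,\hat p_n)\le C\Gamma_n$ by (2), the bound $d_{\mathcal F}\le1$, and (7) below. $\square$

## 6 CONCLUSION

We have found the architecture and sample size needed for a small worst-case duality gap, for norm-bounded ReLU networks of at least logarithmic depth and width. The bounds match up to constants for the linear and logarithmic losses, and up to a polylogarithmic factor for the Wasserstein loss.

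That last factor remains open, as do the cases of constant depth and unbounded weights. Our constructions use high-precision weights, and we make no claim that gradient training finds them.

## A THE PROOF OF THEOREMS

Assumption 3.1 holds throughout. Constants $c,C$ may change from line to line. They are absolute, except that in the proof of Theorem 4.2 they may depend on $d,\beta$. We choose $C_0$ last; note that $L\ge4\log_2C_0$. Put

$$\varepsilon_0=2^{-(\lceil\beta\rceil+3)L},$$

with $\beta=0$ for Theorem 4.1. Since $DK\le4^L$ and $N\le2K$, we have $\varepsilon_0\le\min\{1,D/N\}$ in Theorem 4.1 and $\varepsilon_0\le e_{\rm gen}$ in Theorem 4.2.

### A.1 THREE LEMMAS ON NETWORKS

We first build networks with arbitrary weights and then normalize them. The *width* of such a network is the largest dimension of a non-input layer. Replace all weights and biases by their absolute values, set all inputs to 1, and let $A_v$ be the resulting value of neuron $v$. Put $\Pi=\max\{1,\sum_{v\text{ output}}A_v\}$. The *cost* of the network is its depth plus $\log_2\Pi$.

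Costs are subadditive under composition. A number $y$ can be carried through any number of layers as $(\sigma(y),\sigma(-y))$, at a constant factor in $\Pi$. Thus $j$ networks of cost at most $h$ can run in parallel at cost $O(h+\log j)$.

**Lemma A.1.** *A network with at most $W$ inputs, width at most $W/2$ and cost at most $H-2$ computes a map in $\mathcal N(W,H)$.*

*Proof.* Let $B_v$ be the sum, over paths from $v$ to the outputs, of the products of absolute weights, with $B_v=1$ at outputs. Neurons with $A_vB_v=0$ are identically zero or irrelevant, and may be ignored. The sum of $A_vB_v$ over a layer is nondecreasing from layer to layer, so it is at most $\Pi$.

Rescale neuron $v$ by $\lambda_v=\sqrt{B_v/(A_v\Pi)}$, using homogeneity of $\sigma$. The new weights are $M'_{vu}=\lambda_vM_{vu}/\lambda_u$. For $t_v=\sqrt{A_vB_v}$,

$$\sum_u|M'_{vu}|t_u\le t_v,\qquad\sum_v|M'_{vu}|t_v\le t_u.$$

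Schur's test gives $\|M'\|\le1$. Since $|b_v|\le A_v$, each new bias vector has norm at most 1. At inputs $\lambda_v\le1$, so this scaling can be absorbed in the first matrix.

At outputs $1/\lambda_v\le\Pi$. To undo this scaling, split the outputs into positive and negative parts, apply $\lceil\log_2\Pi\rceil$ doubling layers, and recombine with coefficients at most 1. All norms are at most 2. $\square$

The tent map $T(y)=2\sigma(y)-4\sigma(y-1/2)$ satisfies

$$T^j(y)=2^j\operatorname{dist}(y,2^{1-j}\mathbb Z)\qquad(y\in[0,1],\ j\ge1).$$

Its iterate $T^j$ maps each dyadic interval of length $2^{-j}$ affinely onto $[0,1]$. It has constant width and cost $O(j)$.

**Lemma A.2.** *(Tables) Let $w\ge d'$ and $h,R,\ell$ be positive integers, and let $2^k\le w^2hR/(16d')$. Given $y_u\in[0,1]^{d'}$ for $u\in\{0,1\}^k$, there is a network of width $O(w+k)$ and cost $O(h+(R-1)\ell+\log w)$ that maps each $u$ to a point of $[0,1]^{d'}$ within $2^{-\ell}$ of $y_u$ in every coordinate. If $R=1$, the output is exact.*

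*Proof.* Split $u$ into four blocks. Read them as integers $i_1,i_2,i_3,i_4$ taking at most $w$, $w/d'$, $h$ and $R$ values respectively. The factor 16 allows each of these bounds to be rounded down to a power of two.

Fix $i_1,i_2,i_3$ and a coordinate. Let $y_0,\ldots,y_{t_*}$ be the targets as $i_4$ varies. Put $\xi_{t_*}=y_{t_*}$. Working backwards, choose $\xi_t$ in a closed dyadic interval of length $2^{-\ell}$ containing $y_t$, with $T^\ell(\xi_t)=\xi_{t+1}$. Then $|T^{t\ell}(\xi_0)-y_t|\le2^{-\ell}$ for all $t$. Collect the numbers $\xi_0$ into vectors $\xi(i_1,i_2,i_3)\in[0,1]^{d'}$.

For integers $i,t$ and $y\in[0,1]$, the gate $\sigma(y-|i-t|)$ equals $y\mathbf 1\{i=t\}$. The network proceeds as follows.

1. Compute and retain the indicator vector of $i_1$.
2. For each possible value $t$ of $i_3$ in turn, compute the array $(\xi(i_1,j,t))_j$. It has at most $w$ entries and is linear in the indicator vector. Gate it by $i_3=t$ and add it to an accumulator.
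3. Gate by $i_2=j$ and sum over $j$, obtaining $\xi(i_1,i_2,i_3)$.
4. For $t=0,\ldots,t_*$, gate the current vector by $i_4=t$ and add it to the output. Between successive values of $t$, apply $T^\ell$ to the current vector.

The depth is $O(h+(R-1)\ell)$. In step 2 the values $A_v$ grow only additively. Hence $\Pi\le(2whR)^{O(1)}8^{(R-1)\ell}$. $\square$

**Lemma A.3.** *(Covers) Let $0<\delta<1$. Any subset of $\mathcal N(W,H)$ with fixed input and output dimensions has at most $\exp(CW^2H(H+\log(W/\delta)))$ representatives, chosen from the subset, such that each member is within $\delta(\|x\|+2)$ of one representative at every $x$.*

*Proof.* Fix the depth and pad the matrices with zeros. There are at most $2W^2H$ parameters, all in $[-2,2]$. Layer $j$ has output norm at most $2^j(\|x\|+2)-2$. If all parameters change by at most $\zeta$, the output errors satisfy

$$e_j\le2e_{j-1}+W\zeta\,2^{j-1}(\|x\|+2).$$

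The final error is at most $WH2^H\zeta(\|x\|+2)$. For each depth, take one representative from each occupied parameter box of side $\zeta=\delta/(WH2^H)$. $\square$

In particular, each game has a set $\mathcal F_0\subset\mathcal F$ with

$$\log|\mathcal F_0|\le CD\tag{4}$$

whose underlying networks approximate all admissible $a$ within $\varepsilon_0$ on $[0,1]^d$.

### A.2 A SMALL DISCRIMINATOR DETECTS MANY ERRORS

For $r=td+j$ with $t\ge0$ and $1\le j\le d$, define the 1-Lipschitz function

$$v_r(x)=2^{-t}\big(T^t(\operatorname{cl}(x_j))-1/2\big).$$

Call $\mathbf 1\{v_r(x)>0\}$ the $r$-th *digit* of $x$. It distinguishes the two halves of each dyadic interval of length $2^{-t}$ in coordinate $j$. The first $ds$ digits therefore label the open dyadic cubes of side $2^{-s}$ bijectively. On such a cube, each $v_r$ with $r\le ds$ is affine with slope $\pm1$ and has no zero. So $|v_r(x)|$ is at least the distance from $x$ to the cube's boundary.

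Fix $s\ge1$ and put $\eta=2^{-s-3}$. For nonempty $I\subset\{1,\ldots,ds\}$, let $u_I(x)$ list the digits in $I$, and define

$$\psi_I(x)=\operatorname{cl}\Big(\min_{r\in I}|v_r(x)|/\eta-1\Big),\qquad\pi_I(p)_u=E_p\big[\psi_I\,\mathbf 1\{u_I=u\}\big].$$

The map $x\mapsto\pi_I(\delta_x)$ is $1/\eta$-Lipschitz into $\ell_1$. Indeed, $\psi_I$ is $1/\eta$-Lipschitz, and it vanishes somewhere on any segment whose endpoints have different digits in $I$.

**Lemma A.4.** *There are absolute constants $c,c_1\in(0,1)$ with the following property. If $s\le c_1H_f$ and $|I|\le4L$, then for all distributions $p,q$ on $\mathbb R^d$ there is a $1/\eta$-Lipschitz $a\in\mathcal A$ with $|a|\le1$ and*

$$E_pa-E_qa\ge\Delta:=c\min\{1,\sqrt{D/2^{|I|}}\}\,\|\pi_I(p)-\pi_I(q)\|_1.$$

*Proof.* Put $k=|I|$, $\mu=\pi_I(p)-\pi_I(q)$, $w=\lfloor c_1W_f\rfloor$ and $h=\lfloor c_1H_f\rfloor$. Let

$$j=\min\{k,\lfloor\log_2(w^2h^2/16)\rfloor\}.$$

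Divide $\{0,1\}^k$ into $2^j$ blocks according to the first $j$ bits.

*Choice of signs.* Let $Q$ be a uniformly random multilinear polynomial of degree at most two over $\mathbb F_2$. Its values at any four or fewer distinct points are independent and uniform. To see this, translate one point to zero. Two other points are distinct nonzero vectors, so some linear form $l$ equals 1 on both. Choose a linear form $l'$ equal to 1 on the remaining point. Then $(1+l)(1+l')$ is 1 at zero and vanishes at the others. Thus evaluation at these points is surjective.

For a block $B$, put $X_B=\sum_{u\in B}(-1)^{Q(u)}\mu_u$. Then $EX_B^2=\|\mu_B\|^2$ and $EX_B^4\le3\|\mu_B\|^4$. Hölder's inequality gives

$$E|X_B|\ge\|\mu_B\|/\sqrt3\ge2^{(j-k)/2}\|\mu_B\|_1/\sqrt3.$$

Fix $Q$ for which $\sum_B|X_B|$ is at least its mean. Choose bits $t_B$ with $(-1)^{t_B}X_B=|X_B|$, and set $S(u)=(-1)^{Q(u)+t_B}$ on $B$. Then

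$$\sum_uS(u)\mu_u\ge2^{(j-k)/2}\|\mu\|_1/\sqrt3\ge\Delta.$$

The function $a=S(u_I)\psi_I$ has the required bound, Lipschitz constant and advantage.

*Implementation.* Store the bits $t_B$ using Lemma A.2 with $d'=1$, $R=h$ and $\ell=2$. Applying $\operatorname{cl}(2y-1/2)$ to the output recovers each bit exactly.

Write $Q=q_0+\sum_{i\le i'}q_{ii'}u_iu_{i'}$ with coefficients in $\{0,1\}$. On Boolean inputs, its value over the integers is

$$q_0+\sum_i\sigma\Big(\sum_{i'\ge i}q_{ii'}u_{i'}-k(1-u_i)\Big).$$

Add $t_B$ to obtain an integer $Z\le k^2+2$. Its parity is $T^b(Z/2^b)$, where $b=\lceil\log_2(k^2+2)\rceil$. This computes $S$.

Feed this network the numbers $\operatorname{cl}(v_r(x)/\eta)$ for $r\in I$, and call its output $\tilde S(x)$. These numbers are the true digits wherever $\psi_I>0$. Therefore

$$a=\max\{-\psi_I,\min\{\psi_I,\tilde S\}\}$$

on all of $\mathbb R^d$. The whole network has width $O(w+L)$ and cost $O(h+s+L)$. For $c_1$ small and then $C_0$ large, Lemma A.1 gives $a\in\mathcal A$. $\square$

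The class $\mathcal A$ is closed under multiplication by numbers in $[-1,1]$, and $\Delta\le2$. It follows that

$$d_{\mathcal F}(p,q)\ge\Phi(\Delta),\qquad\Phi(\Delta)=\begin{cases}\Delta/2&\text{linear},\\ \Delta^2/8&\text{logarithmic},\\ \eta\Delta&\text{Wasserstein}.\end{cases}\tag{5}$$

For the first and third cases, use $a/2$ and $\eta a$. In the logarithmic game, a network $a'$ gives the value

$$\tfrac12(E_pa'-E_qa')-(E_p+E_q)\log\cosh(a'/2).$$

For $a'=\Delta a/2$, this is at least $\Delta^2/4-\Delta^2/16$.

### A.3 HARD FAMILIES

**Lemma A.5.** *Let $s\le c_1H_f$, $0\le k\le3L$, $m=2^k$, $J\ge1$ and $k+J\le ds$. Put $I_r=\{1,\ldots,k\}\cup\{k+r\}$ for $1\le r\le J$. Suppose $\mathcal P$ contains distributions $p_\omega$ indexed by all bit arrays $\omega=(\omega_{u,r})$, with $u\in\{0,1\}^k$ and $r\le J$. Suppose each $\pi_{I_r}(p_\omega)_{(u,1)}$ depends only on $\omega_{u,r}$, and its two values differ by at least $\gamma/m$, where $0<\gamma\le1$. Then*

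$$\Gamma_n(\mathcal P)\ge\Phi\big(c\gamma\min\{1,\sqrt{D/m}\}\big)\tag{6}$$

*in either of the following cases:*

*(a) $n\le\infty$ and $mJ\ge C_1W_g^2H_g(H_g+s+\log(1/\gamma))$, for an absolute constant $C_1$;*

*(b) $n<\infty$, and changing one entry of $\omega$ changes $p_\omega^{\otimes n}$ by at most $1/2$ in total variation.*

*Proof.* Define

$$Z(\omega,q)=\frac1J\sum_{r=1}^J\|\pi_{I_r}(p_\omega)-\pi_{I_r}(q)\|_1.$$

Applying (5) to the largest summand gives

$$d_{\mathcal F}(p_\omega,q)\ge\Phi\big(c\min\{1,\sqrt{D/m}\}\,Z(\omega,q)\big).$$

By Theorem 3.1, it remains to bound $Z$ from below. Draw $\omega$ uniformly.

(a) Fix $q$. For each $(u,r)$, designate a value of $\omega_{u,r}$ for which

$$|\pi_{I_r}(p_\omega)_{(u,1)}-\pi_{I_r}(q)_{(u,1)}|\ge\gamma/(2m).$$

By Hoeffding's inequality, at least $mJ/4$ entries take their designated values, except with probability at most $e^{-mJ/8}$. In that case $Z(\omega,q)\ge\gamma/8$.

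Apply Lemma A.3 to $\mathcal G$ with $\delta=\gamma\eta/(16(\sqrt{W_g}+2))$. For $C_1$ large, there are fewer than $e^{mJ/8}$ representatives. So one $\omega$ has $Z(\omega,p_{g'})\ge\gamma/8$ for every representative $g'$. Each $g\in\mathcal G$ has a representative with

$$|Z(\omega,p_g)-Z(\omega,p_{g'})|\le E\|g(z)-g'(z)\|/\eta\le\gamma/16.$$

Thus $Z(\omega,p_g)\ge\gamma/16$ for all $g$.

(b) Fix a rule $\hat g$ and condition on all entries except $\omega_{u,r}$. The two possible sample laws overlap in mass at least $1/2$, and the two targets differ by at least $\gamma/m$. Hence

$$E|\pi_{I_r}(p_\omega)_{(u,1)}-\pi_{I_r}(p_{\hat g})_{(u,1)}|\ge\gamma/(4m).$$

Summing gives $EZ(\omega,p_{\hat g})\ge\gamma/4$. Since $\Phi$ is convex and increasing, Jensen's inequality gives (6). $\square$

### A.4 THE PROOF OF THEOREM 4.1

**Lower bound.** Take $s=\min\{\tau,\lfloor c_1H_f\rfloor\}$. Then $s\asymp\bar\tau$ and $ds\ge6L$. For $k\le3L$, put $J=ds-k\ge ds/2$.

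Each dyadic cube of side $2^{-s}$ contains a point allowed by $\mathcal P_\tau$ at distance at least $2^{-s-2}=2\eta$ from its boundary. Fix one such point per cube. Every $\psi_I$ equals 1 there. Let $p_\omega$ be uniform on the $m=2^k$ chosen points with digit strings

$$(u,\omega_{u,1},\ldots,\omega_{u,J}),\qquad u\in\{0,1\}^k.$$

Then $\pi_{I_r}(p_\omega)_{(u,1)}=\omega_{u,r}/m$, so we may take $\gamma=1$ in Lemma A.5.

For case (a), let $m$ be the least power of two that is at least $2C_1W_g^2H_g(H_g+s)/(ds)$. Then $m\asymp N$ and $k\le3L$. This gives $\Gamma_n\ge c\min\{1,D/N\}^\alpha$ for all $n$.

If $n\le N$, instead take the least power of two $m\ge2n$. Changing one entry moves one atom, so it changes the sample law by at most $n/m\le1/2$. Case (b) gives $\Gamma_n\ge c\min\{1,D/n\}^\alpha$.

**Upper bound: sampling.** In both games, $\phi(f)-\phi(1/2)$ and $\phi(1-f)-\phi(1/2)$ are at most 1 and are 1-Lipschitz functions of $a$. In particular, $d_{\mathcal F}\le2$. We claim that the empirical distribution of any number $m$ of samples satisfies

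$$E\,d_{\mathcal F}(p,\hat p_m)\le C(D/m)^\alpha+2\varepsilon_0.\tag{7}$$

Passing to $\mathcal F_0$ costs at most $2\varepsilon_0$. In the linear game, (7) then follows from (4) and Hoeffding's maximal inequality. In the logarithmic game, put $Z_f=E_p\log(2f)+E_{\hat p_m}\log(2(1-f))$. By Jensen's inequality,

$$Ee^{mZ_f}\le\big(4E_pf\,(1-E_pf)\big)^m\le1.$$

Hence $E\max_{f\in\mathcal F_0}Z_f\le\log|\mathcal F_0|/m$, which proves (7).

**Upper bound: the generator.** For a small absolute constant $c_2$, use Lemma A.2 with

$$d'=d,\quad w=\lfloor c_2W_g\rfloor,\quad h=\lfloor c_2H_g\rfloor,\quad R=1+\lfloor h/\ell\rfloor,\quad\ell=\begin{cases}\tau+2,&\tau\le H_f,\\2H_f,&\tau>H_f.\end{cases}$$

Since $\ell\le3\bar\tau$, the table holds any $m=2^k\le cN$ sample points.

If $\tau\le H_f$, we can make its outputs exact. This is automatic for $R=1$. For $R>1$ we have $\tau\le h$, and we apply to each coordinate the map

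$$y\mapsto y+2^{-\tau-2}-2^{-\tau-1}T^{\tau+1}(y-2^{-\tau-2}).$$

It sends every number within $2^{-\tau-2}$ of a grid center to that center. If $\tau>H_f$, the table error changes each $a\in\mathcal A$ by at most $2^{H_f}\sqrt d\,2^{-2H_f}\le\varepsilon_0$.

Feed the table the inputs $u_i=\operatorname{cl}(z_i/\delta)$ for $i\le k$, where $\delta=\varepsilon_0/(3L)$. The event that some $|z_i|<\delta$ has probability $\theta\le\varepsilon_0$. Conditional on its complement, $u$ is uniform on $\{0,1\}^k$.

This generator has width $O(w+L)$ and cost $O(h+L)$, so it lies in $\mathcal G$ by Lemma A.1. Splitting the payoff according to the exceptional event gives

$$d_{\mathcal F}(p,p_g)\le(1-\theta)\big(d_{\mathcal F}(p,\hat p_m)+\varepsilon_0\big)+2\theta\le d_{\mathcal F}(p,\hat p_m)+3\varepsilon_0.$$

Take $m$ as in Algorithm 1. Theorem 3.1, (7) and $\varepsilon_0\le\min\{1,D/N\}$ give the upper bound in (2). For $n=\infty$, the same random construction shows that a suitable generator exists for each $p$. $\square$

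### A.5 THE PROOF OF THEOREM 4.2

**Lower bound.** Take $k=d(s-1)$ and $J=1$, so that $\eta=m^{-1/d}/16$. The first $k$ digits select a cube of side $m^{-1/d}$, and the next digit selects a half of it.

In each half, choose a dyadic cube of side $2^{-s}$. The function $\psi_{I_1}$ equals 1 on its concentric subcube of side $2^{-s-1}$. Place there a translated and dilated copy of one fixed nonzero smooth bump with values in $[0,1]$. Call these copies $\chi_{u,0}$ and $\chi_{u,1}$, according to the last digit, and put

$$p_\omega=1+\kappa\sum_u(2\omega_u-1)(\chi_{u,1}-\chi_{u,0}).$$

If $0<\kappa\le cm^{-\beta/d}$, this density belongs to $\mathcal H_\beta$. The separation hypothesis of Lemma A.5 holds with $\gamma\asymp\kappa$.

First take $\kappa=cm^{-\beta/d}$, with $m$ the least power of $2^d$ that is at least $2C_1K$. Then $k\le3L$ and $s+\log(1/\gamma)=O(L)$. For $C_0$ large, case (a) applies and gives $\Gamma_n\ge c\,e_{\rm gen}$.

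For finite $n$, next take the largest power $m$ of $2^d$ not exceeding $\min\{D,n^{d/(2\beta+d)}\}$. Set $\kappa=c\sqrt{m/n}\le cm^{-\beta/d}$. Neighboring densities have $\chi^2$-divergence at most $8\kappa^2/m$. For $c$ small, Pinsker's inequality verifies case (b). It gives

$$\Gamma_n\ge cm^{-1/d}\sqrt{m/n}\ge c\,e_{\rm sam}.$$

**Upper bound, step 1: stratified sampling.** Let $m=2^{dj_*}$. We show that every distribution $p''$ on the cube has an $m$-point approximation $q''$ with

$$d_{\mathcal F}(p'',q'')\le Cm^{-1/d}\min\{1,\sqrt{D/m}\}+2\varepsilon_0.\tag{8}$$

Process the dyadic levels $j_*,j_*-1,\ldots,0$ in this order. In each cube, remove from the remaining measure as many submeasures of mass $1/m$ as possible. After level $j$, the remaining mass is less than $2^{dj}/m$, so level $j-1$ produces fewer than $2^{dj}$ pieces. In total there are exactly $m$ pieces. Since $d\ge3$, their diameters $\delta_i$ satisfy

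$$\sum_i\delta_i^2\le d\Big(m4^{-j_*}+\sum_{j=1}^{j_*}2^{dj}4^{1-j}\Big)\le Cm^{1-2/d}.$$

Draw one point independently from each normalized piece, and let $q''$ give these points equal weights. Always $d_{\mathcal F}(p'',q'')\le m^{-1}\sum_i\delta_i\le Cm^{-1/d}$. Moreover, each discriminator varies by at most $\delta_i$ on piece $i$. Hoeffding's maximal inequality and (4) give

$$E\,d_{\mathcal F}(p'',q'')\le\frac Cm\Big(D\sum_i\delta_i^2\Big)^{1/2}+2\varepsilon_0.$$

Together these bounds prove (8).

**Step 2: removing the smooth part.** Choose $m\asymp K/L$ to be a power of $2^d$, with a small enough implied constant for step 3. Put $\rho=m^{-1/d}$.

Suppose $\beta>0$. On each dyadic cube of side $\rho$, let $P$ be the degree-$j_0$ Taylor polynomial of $p$ at a corner, lowered by a constant multiple of $\rho^\beta$ so that $0\le p-P\le C\rho^\beta$. Rescale the cube to $[0,1]^d$. Then $P$ differs from a constant at least $1/2$ by a polynomial with coefficients $O(\rho^{\min\{\beta,1\}})$. For $C_0$ large, $\rho$ is small, so all coefficients of $P$ in the tensor Bernstein basis of degree $j_0$ are positive.

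Hence $p=p'+\theta p''$, where $\theta\le C\rho^\beta$ and $p''$ is a probability measure. The measure $p'$ is a nonnegative combination of $O(m)$ rescaled tensor Bernstein densities. For $\beta=0$, take $p'=0$ and $\theta=1$. With $q=p'+\theta q''$, (8) gives

$$d_{\mathcal F}(p,q)\le Cm^{-(\beta+1)/d}\min\{1,\sqrt{D/m}\}+2\varepsilon_0.\tag{9}$$

**Step 3: generating $q$.** A normalized Bernstein polynomial of degree $j_0$ is the density of an order statistic of $j_0+1$ independent uniform variables. Thus a draw from any component of $q$ has coordinates

$$x_j+\rho\sum_{i=1}^{\lceil\beta\rceil}\min\{\zeta_{ji},Y_{j,(i)}\}.\tag{10}$$

Here $x$ is a cube corner or an atom, and the $Y_{j,(i)}$ are uniform order statistics, independent across $j$. The bits $\zeta_{ji}$ select one order statistic per coordinate, and are all zero for an atom. The description $(x,\zeta)$ consists of $O(1)$ numbers in $[0,1]$.

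Pad the number of components to a power of two $m'=O(m)$. Every distribution on $m'$ items is the uniform mixture of $m'$ distributions, each on at most two items (Walker, 1977). For each of these, store the two descriptions $y_u,y'_u$ and the probability $t_u$ of the first. Use Lemma A.2 with

$$\ell=(\lceil\beta\rceil+4)L,\qquad w=\lfloor cW_g\rfloor,\qquad h=\lfloor cH_g\rfloor,\qquad R=1+\lfloor h/\ell\rfloor.$$

The table holds order $K/L$ entries, as required.

The signs of $O(L)$ latent coordinates supply the index $u$ and the first $\ell$ binary digits of the uniform variables. These include one extra variable $U$, used to choose between the two descriptions. The network reads the signs as $\operatorname{cl}(2^\ell z_i)$. From the approximate values it computes $o=\operatorname{cl}(2^\ell(t_u-U))$ and selects the description

$$\sigma(y_u+o-1)+\sigma(y'_u-o).$$

It then evaluates (10), sorting by minima and maxima, and clips the result to the cube.

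Couple this computation with the exact sampler that uses the true signs and untruncated uniform variables. The outputs differ by $O(2^{-\ell})$ unless some used coordinate has $|z_i|<2^{-\ell}$ or $|U-t_u|\le3\cdot2^{-\ell}$. These events have total probability $O(L2^{-\ell})$. The 1-Wasserstein distance therefore satisfies $\mathsf W_1(p_g,q)\le\varepsilon_0$.

The network has width $O(w+L)$ and cost $O(h+L)$, so $g\in\mathcal G$. Since $d_{\mathcal F}$ is a pseudometric bounded by $\mathsf W_1$, (9) and Theorem 3.1 give

$$\Gamma_\infty(\mathcal H_\beta)\le CL^{1/2+(\beta+1)/d}e_{\rm gen}.\tag{11}$$

**Step 4: finite samples.** We find an estimator $\tilde p$ with $E\,d_{\mathcal F}(p,\tilde p)\le C(e_{\rm sam}+\varepsilon_0)$ uniformly on $\mathcal H_\beta$.

If $D\ge n^{d/(2\beta+d)}$, then $e_{\rm sam}=n^{-(\beta+1)/(2\beta+d)}$. We use the following known result: for $d\ge3$, there is an estimator with

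$$\sup_{p\in\mathcal H_\beta}E\,\mathsf W_1(p,\tilde p)\le Cn^{-(\beta+1)/(2\beta+d)}.$$

See Dudley (1969) for $\beta=0$, and Niles-Weed & Berthet (2022) for smooth densities bounded below.

Otherwise take $\tilde p=\hat p_n$. Subtract from each discriminator its value at zero. For $t\ge2\varepsilon_0$, the resulting class has sup-norm metric entropy at most $C\min\{t^{-d},D\}$ on the cube. The first bound is the entropy of Lipschitz functions (Kolmogorov & Tikhomirov, 1959), and the second is (4). Dudley's entropy integral gives

$$E\,d_{\mathcal F}(p,\hat p_n)\le C\varepsilon_0+\frac C{\sqrt n}\int_0^{\sqrt d}\min\{t^{-d},D\}^{1/2}\,dt\le C\varepsilon_0+\frac{CD^{1/2-1/d}}{\sqrt n}.$$

In either case, choose $\hat g$ to minimize $d_{\mathcal F}(\tilde p,p_g)$ within $\varepsilon_0$. The triangle inequality gives

$$E\,d_{\mathcal F}(p,p_{\hat g})\le\Gamma_\infty(\mathcal H_\beta)+2E\,d_{\mathcal F}(p,\tilde p)+\varepsilon_0.$$

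Together with (11), $\varepsilon_0\le e_{\rm gen}$ and Theorem 3.1, this proves (3). $\square$
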